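# A Size-Sensitive Max-Flow Min-Cut Theorem with an Application to Network Cohesion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yossef, Guy, Lempel, Maarek, and Soroka showed that the sparsest vertex separator of an undirected $n$-node network determines the vertex congestion of all-pairs flow up to a factor of $O(\log n)$. We replace this factor by a sum over cluster sizes.

Consider a connected undirected network with arbitrary vertex capacities and arbitrary demands among $k$ terminals. Measure cluster sizes by any probability distribution on the nodes. Let $\lambda(m)$ be the largest demand per unit of capacity that a separator can cut off in clusters of size at most $m$. We prove that the minimum congestion is at most $16\sum_{i\le \log k}\lambda(2^{-i})$. This implies the classical $O(\log k)$ flow-cut gaps and the recent fine-grained gap of Anand. It also gives a constant gap whenever the sum is comparable to its first term.

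The bound is optimal for every profile: over all instances obeying any prescribed positive, nonincreasing upper bounds on the terms, the worst congestion is their sum, up to an absolute constant. For unit capacities and all-pairs demands we prove a slightly sharper bound. That bound is optimal up to a constant for profiles satisfying a doubling condition, and up to $O(\log^* n)$ for all profiles.

## 1 Introduction

**Flows and separators** Bar-Yossef et al. [7] measure the strength of a cluster by its *cohesion*,
$$\operatorname{cohesion}(G)=\min_{(S,A,B)}\frac{|S|}{\min\{|A|,|B|\}+|S|}.$$
Here $S$ is a vertex separator with sides $A$ and $B$, and cliques have cohesion 1. They estimate this quantity through $\mathcal{VC}(G)$, the least vertex congestion with which every node can send one unit to every other node. Their main theorem (Theorem 23 of [7], in the equivalent form of Corollary 25) states that
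$$\Omega\!\left(\frac{n}{\operatorname{cohesion}(G)}\right)\le \mathcal{VC}(G)\le O\!\left(\frac{n\log n}{\operatorname{cohesion}(G)}\right).\tag{1}$$
Bounded-degree expanders attain the upper bound, so $\log n$ cannot be replaced by a smaller function of $n$. On a grid, however, the logarithm is superfluous. We determine how much of it is justified by the separators of a given network.

**Separator profiles** Cohesion records how cheaply some part of the network can be cut off, but it forgets the size of that part. We keep one number for each size. The *separator profile* $\lambda(m)$ is the best ratio of demand to capacity that a separator achieves when it gets credit only for clusters holding at most an $m$ fraction of the network. Many clusters may share one separator, as in the vertex separator covers of [7]. The definitions appear in Section 3.

**A size-sensitive theorem** Our main result (Theorem 9) holds in every connected undirected network, for all vertex capacities and all demands among $k$ terminals:
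$$\tfrac12\,\lambda(\tfrac12)\;\le\;\mathcal{VC}\;\le\;16\sum_{i=1}^{\lfloor\log k\rfloor}\lambda(2^{-i}).\tag{2}$$
The first term of the sum is the usual cut bound, and the terms never increase. The classical logarithmic gap is obtained by replacing every term with the first. Thus a gap of order $\log k$ can occur only if polynomially small clusters are almost as easy to cut off as large ones. An edge-capacitated version follows. The proof is in Section 4.

**Network cohesion** Section 5 returns to the setting of [7]. Let $\phi_i$ be the analogue of cohesion for clusters of at most $n/2^i$ nodes. These numbers increase with $i$, and $\phi_1=\Theta(\operatorname{cohesion}(G))$. Theorem 14 strengthens (1) to
$$\mathcal{VC}(G)\le 72\,n\sum_{i=1}^{\lfloor \log n\rfloor}\min\Big\{\frac1{\phi_i},\frac n{2^i}\Big\}.\tag{3}$$
For example, the logarithm disappears for every bounded-degree network with the isoperimetry of a grid of fixed dimension.

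**Tightness** Section 6 shows that no function of the profile improves on (2) by more than a constant. Given any $L_1\ge\dots\ge L_T>0$, we construct an instance with at most $2^T$ terminals, with $\lambda(2^{-i})\le L_i$, and with congestion $\Omega(\sum_i L_i)$ (Theorem 17). This construction uses nonuniform demands and a nonuniform size measure. A second construction stays within the setting of [7]. It matches (3) up to a constant for doubling profiles, and up to $O(\log^*n)$ in general (Theorem 22).

## 2 Related work

The $O(\log n)$ gap for uniform demands is due to Leighton and Rao [15], and (1) is derived from it. For arbitrary demands, the $O(\log k)$ gap was proved by Linial, London, and Rabinovich [16] and by Aumann and Rabani [4] for edge capacities. Feige, Hajiaghayi, and Lee [12] proved it for vertex capacities.

The closest earlier result is Anand's fine-grained flow-cut gap [1, Theorem 1.5], which improves a bound implicit in the work of Bansal, Jambulapati, and Saranurak [5]. It concerns edge capacities and product demands. In the notation of Section 3, it bounds the congestion by
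$$O(\log\log n)\cdot\max_i\; i\,\lambda_E(2^{-i}).\tag{4}$$
Our sum is always at most a constant times (4). When the terms decay geometrically, it is smaller by a factor of order $\log\log n$. We know of no earlier bound of either kind for vertex capacities or for arbitrary demands.

Anand conjectures that the $\log\log n$ factor in (4) is unnecessary. We show that it is necessary for vertex capacities with uniform demands, and for edge capacities with arbitrary demands. Neither example addresses the conjecture in its original setting.

The idea of trading the cost of a cut against the size of a cluster goes back to Seymour [18]. It also underlies the lopsided expanders of Bringmann et al. [8]. The form of (2) is modeled on the average conductance bound of Lovász and Kannan [17] for mixing times. Arora, Ge, and Sinop [3] use the expansion of small sets to improve semidefinite approximations of sparsest cut.

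Our proof uses the random-order partition of Călinescu, Karloff, and Rabani [9], with the harmonic-sum analysis across radii of Fakcharoenphol, Rao, and Talwar [11]. Ordering centers in classes of doubly exponential size appears in the prioritized embeddings of Elkin, Filtser, and Neiman [10]. Doubly exponential mass scales appear in [5, 6], and Anand [1] carves heavy balls first. What we add is a rule that accumulates the classes as the radius grows, so that a cluster's class bounds its size at every radius. Our first lower bound uses recursive substitution of layered expanders, in the manner of Jaffe, Lee, and Moharrami [14].

## 3 Separator profile framework

In what follows $G=(V,E)$ is connected and undirected, $n=|V|\ge2$, and logarithms are to base 2.

**Definition 1 (Instance).** An *instance* on $G$ consists of capacities $c(v)>0$, demands $D(u,v)\ge0$ on ordered pairs of distinct nodes, not all zero, and a probability distribution $\mu$ on $V$, called *mass*. The endpoints of positive demands are the *terminals*, and $k$ is their number. The *uniform instance* has $c\equiv1$, $D\equiv1$, and uniform $\mu$.

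A flow distributes $D(u,v)$ over the paths from $u$ to $v$, for every pair. As in [7], a path loads its internal nodes with its full value and its endpoints with half its value. The *vertex congestion* $\mathcal{VC}$ is the minimum, over flows, of the largest ratio of load to capacity. We write $\mathcal{VC}(G)$ for the uniform instance. Mass plays no role in routing, so it may be chosen freely when applying our bounds.

Given weights $w:V\to\mathbb R_{\ge0}$, assign length $(w(x)+w(y))/2$ to each edge $xy$. Let $d$ be the resulting distance, and put $W=\sum_v c(v)w(v)$. Linear programming duality gives
$$\mathcal{VC}=\max_{w\ne0}\ \frac1W\sum_{u,v}D(u,v)\,d(u,v).\tag{5}$$

**Definition 2 (Separator profile).** Let $S\subseteq V$ and $0<m\le\frac12$. A node is *$m$-exposed* by $S$ if it lies in $S$ or in a component of $G\setminus S$ of mass at most $m$. The set $S$ *separates* a pair if it meets every path between its nodes. Let $D_m(S)$ be the total demand of the separated pairs that have an $m$-exposed endpoint. The *separator profile* is
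$$\lambda(m)=\max_{S\neq\emptyset}\frac{D_m(S)}{c(S)}.$$

The function $\lambda$ is nondecreasing. At most one component has mass above $\frac12$, so $D_{1/2}(S)$ counts every separated pair. Assigning the components at random to two sides keeps at least half of this demand separated in expectation. Hence $\lambda(\frac12)$ is the usual two-sided cut bound, up to a constant.

**Proposition 3.** $\mathcal{VC}\ge\frac12\lambda(\frac12)$.

*Proof.* A path serving a separated pair puts at least half of its value on $S$. □

**Edge capacities** When capacities are placed on edges, we allow parallel edges and write $\mathcal{EC}$ for the minimum congestion. Let $c(\partial A)$ be the capacity of the edges with exactly one end in $A$, and let $D(\partial A)$ be the demand of the pairs with exactly one end in $A$. Define
$$\lambda_E(m)=\max_{A\ne\emptyset,\ \mu(A)\le m}\frac{D(\partial A)}{c(\partial A)},$$
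with value 0 if there is no such set.

**Lemma 4.** *For every edge-capacitated instance and every $\delta>0$, there is a vertex-capacitated instance with the same terminals such that $\mathcal{VC}\ge\mathcal{EC}$ and $\lambda(m)\le\max\{2\lambda_E(m),\delta\}$ for all $m$.*

*Proof.* Subdivide each edge by a node of mass 0 that inherits its capacity. Give each original node capacity $\delta^{-1}\sum_{u,v} D(u,v)$. Clearly $\mathcal{VC}\ge\mathcal{EC}$.

If $S$ contains an original node, its ratio is at most $\delta$. Otherwise, let $A$ range over the sets of original nodes in components of mass at most $m$. Every edge of $\partial A$ is represented in $S$, and it belongs to at most two such boundaries. Therefore $D_m(S)\le\sum_A D(\partial A)\le2\lambda_E(m)c(S)$. □

## 4 Bounding congestion via the separator profile

Fix weights $w$ and a nonempty set $Z\subseteq V$ of *anchors*. In this section the anchors will eventually be the terminals; Section 5 uses a smaller set. Let $\sigma\ge1$ be the least positive integer with $|Z|<2^{2^\sigma}$. Then
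$$2^{\sigma-1}\le\max\{1,\lfloor\log|Z|\rfloor\}.\tag{6}$$

### 4.1 Constructing the separators

For $z\in Z$ and $r\ge0$, define the ball
$$B(z,r)=\{v: d(z,v)-w(v)/2\le r\}.$$
Its *interior* consists of the nodes with $d(z,v)+w(v)/2<r$. Its other nodes form its *rim*. We use two immediate facts. Every neighbor of an interior node belongs to the ball. Also, the radii at which $v$ is on the rim form an interval of length at most $w(v)$.

Call a radius *critical* if it is 0 or a positive number of the form $d(z,v)-w(v)/2$. For each *class* $s=0,\dots,\sigma-1$, the procedure in Figure 1 selects sets $Z_s(r)\subseteq Z$. At a noncritical radius, both the balls and $Z_s(r)$ are the same as at the preceding critical radius. For the last class we set $Z_\sigma(r)=Z$.

```
1: Procedure chooseCenters(s)
2:   Y := ∅
3:   for each critical radius r, in increasing order, do
4:     while some z ∈ Z has μ( B(z,r) \ ∪_{y∈Y} B(y,r) ) > 2^(−2^s) do
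5:       add z to Y
6:     Z_s(r) := Y
```
Figure 1: Selecting the centers of class $s$. Centers are never discarded.

**Lemma 5.** *For every $s\le\sigma$, the sets $Z_s(r)$ increase with $r$, and their union has fewer than $2^{2^s}$ elements. For $s<\sigma$, $z\in Z$, and $r\ge0$, the part of $B(z,r)$ outside $\bigcup_{y\in Z_s(r)}B(y,r)$ has mass at most $2^{-2^s}$.*

*Proof.* Only the cardinality bound for $s<\sigma$ needs an argument. Each insertion covers previously uncovered nodes of mass more than $2^{-2^s}$. A covered node stays covered, because the balls and the set of centers only grow. The total mass is 1. □

A *center* at radius $r$ is a pair $(s,z)$ with $z\in Z_s(r)$, and its ball is $B(z,r)$. Choose one uniformly random permutation of $Z$. Order the centers by increasing class, and within a class by the permutation. The *owner* of a node is the first center whose ball contains it, if there is one. Define
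$$S_s(r)=\{v:\ v\text{ has an owner of class at most }s\text{ and lies on that owner's rim}\}.$$
Finally, put $m_0=\frac12$, and $m_s=2^{-2^{s-1}}$ for $s\ge1$.

### 4.2 Analysis

We first show that distant pairs are separated, and that higher classes produce smaller clusters.

**Lemma 6.** *If $u\ne v$ and $d(u,Z)\le r\le d(u,v)/2$, then the pair $(u,v)$ is counted in $D_{m_s}(S_s(r))$ for some $s\le\sigma$.*

*Proof.* Since $d(u,Z)\le r$, the node $u$ has an owner $(s,z)$. Let $S=S_s(r)$. If $u\in S$ we are done. Otherwise $u$ belongs to the set $A$ of nodes that are owned by $(s,z)$ and interior to its ball.

Let $x\in A$, and let $y\notin S$ be a neighbor of $x$. Then $y\in B(z,r)$, so $y$ has an owner $(s',z')$ that is no later than $(s,z)$. In particular $s'\le s$. As $y\notin S$, it is interior to $B(z',r)$, and hence $x\in B(z',r)$. So $(s,z)$ is no later than $(s',z')$. The two owners therefore coincide, and $y\in A$. It follows that the component of $u$ in $G\setminus S$ lies inside $A$.

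Any two nodes of $A$ are at distance less than $2r$. Thus $v\notin A$, and $S$ separates the pair. For $s=0$ nothing more is needed. For $s\ge1$, the set $A$ avoids all balls of class $s-1$, so Lemma 5 gives $\mu(A)\le m_s$. □

Next, the cost of a class, accumulated over all radii, is only logarithmic in its number of centers.

**Lemma 7.** $\displaystyle \mathbb E\int_0^\infty c(S_s(r))\,dr\le(2^{s+1}-1)W.$

*Proof.* Fix a node $v$ and a class $t$. For each $z$ that ever enters this class, let $\tau(z)$ be the first radius at which both $z\in Z_t(r)$ and $v\in B(z,r)$. List these anchors as $z_1,z_2,\dots$ by nondecreasing $\tau$, breaking ties in a fixed way. The list does not depend on the permutation.

Suppose $(t,z_j)$ owns $v$ at some radius. At that radius $z_1,\dots,z_j$ all belong to class $t$, and all their balls contain $v$. So $z_j$ is first among them in the permutation, which happens with probability $1/j$. The node $v$ is on the rim of $z_j$ for an interval of length at most $w(v)$.

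By Lemma 5, the expected measure of the radii at which $v$ is on the rim of an owner of class $t$ is therefore at most
$$w(v)\sum_{1\le j<2^{2^t}}\frac1j\le2^t\,w(v).$$
Multiply by $c(v)$, and sum over $v$ and over $t\le s$. □

**Lemma 8.** *If $h\ge\max\{1,\lfloor\log|Z|\rfloor\}$ is an integer, then*
$$\sum_{u,v}D(u,v)\big(d(u,v)-2d(u,Z)\big)\le16\,W\sum_{i=1}^h\lambda(2^{-i}).$$

*Proof.* By Lemma 6, for every permutation,
$$\sum_{u,v}D(u,v)\Big(\frac{d(u,v)}2-d(u,Z)\Big)\le\sum_{s=0}^\sigma\int_0^\infty D_{m_s}(S_s(r))\,dr.\tag{7}$$
By Definition 2 and Lemma 7, the expectation of the right side is at most $W\sum_s(2^{s+1}-1)\lambda(m_s)$. The terms $s=0,1$ of this sum add up to $4\lambda(\frac12)$. For $s\ge2$, monotonicity gives
$$2^{s+1}\lambda(m_s)\le8\sum_{2^{s-2}<i\le2^{s-1}}\lambda(2^{-i}).$$
These ranges of $i$ are disjoint, and by (6) they lie in $\{2,\dots,h\}$. □

**Theorem 9.** *Every instance satisfies*
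$$\tfrac12\lambda(\tfrac12)\le\mathcal{VC}\le16\sum_{i=1}^{\lfloor\log k\rfloor}\lambda(2^{-i}).$$

*Proof.* The lower bound is Proposition 3. For the upper bound, let $Z$ be the set of terminals. Then $d(u,Z)=0$ whenever $D(u,v)>0$. Apply Lemma 8 and (5). □

**Corollary 10.** *Every edge-capacitated instance satisfies $\mathcal{EC}\le32\sum_{i=1}^{\lfloor\log k\rfloor}\lambda_E(2^{-i})$. Moreover, in the two respective settings,*
$$\mathcal{VC}\le16(1+\ln\log k)\max_{i\le\log k} i\,\lambda(2^{-i}),\qquad \mathcal{EC}\le32(1+\ln\log k)\max_{i\le\log k} i\,\lambda_E(2^{-i}).$$

*Proof.* Apply Theorem 9 to the instance of Lemma 4 and let $\delta\to0$. For the last two bounds, use $\sum_{i\le\log k}1/i\le1+\ln\log k$. □

In particular, (4) extends to arbitrary demands and to vertex capacities.

**Remark.** The proof also finds a separator. Take an optimal $w$ in (5) with $W=1$, and put $\gamma_s=2^{-s-1}/((s+1)(s+2))$. By Lemma 7 and Markov's inequality, $\sum_s\gamma_s\int c(S_s(r))\,dr\le2$ with probability at least $\frac12$. In that event, (7) shows that some nonempty $S=S_s(r)$ has
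$$D_{m_s}(S)/c(S)\ge\gamma_s\,\mathcal{VC}/4.$$
There are polynomially many candidates, so one can be found in randomized polynomial time. The loss $4/\gamma_s$ is governed by the mass bound $m_s$ of the clusters found, and not by $k$.

## 5 Application to network cohesion

Throughout this section the instance is uniform and $T=\lfloor\log n\rfloor$.

**Definition 11 (Cohesion profile).** Let $X_i(S)$ consist of $S$ and all components of $G\setminus S$ with at most $n/2^i$ nodes. For $1\le i\le T$, set
$$\phi_i=\min_{S\ne\emptyset}\frac{|S|}{|X_i(S)|}.$$

Thus $1/n\le\phi_1\le\dots\le\phi_T\le1$.

**Lemma 12.** *We have $\lambda(2^{-i})\le2n/\phi_i$ and $\lambda(\frac12)\ge n/(2\phi_1)$. Also, $\phi_1\le\operatorname{cohesion}(G)\le4\phi_1$.*

*Proof.* A node belongs to fewer than $2n$ ordered pairs, and every node of $X_1(S)$ is separated from at least $n/2$ others. This gives the bounds on $\lambda$.

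The smaller side of any partition $(S,A,B)$ lies in $X_1(S)$, so $\phi_1\le\operatorname{cohesion}(G)$. For the converse, let $S$ attain $\phi_1$. We may assume $\phi_1<\frac14$, so that $|S|<n/4$ and $X_1(S)\ne S$.

If some component has more than $n/2$ nodes, take it as one side. The resulting partition has sparsity $\phi_1$. Otherwise $\phi_1=|S|/n$. Add the components one at a time to the currently smaller side. The sides then differ by at most $n/2$, so both are nonempty and $\min\{|A|,|B|\}+|S|\ge n/4$. □

Theorem 9 now gives $\mathcal{VC}(G)\le32n\sum_i1/\phi_i$. To sharpen the terms for the smallest clusters, we use fewer anchors.

**Lemma 13.** *For all weights $w$ and every integer $1\le h\le T$, there is a nonempty set $Z$ with $|Z|\le2^h$ and*
$$\sum_u d(u,Z)\le\Big(\frac n{2^h}+\frac1{\phi_1}\Big)W.$$

*Proof.* For $t\ge0$ let $R_t=\{v:w(v)>t\}$. Let $t^*$ be the least $t$ for which $G\setminus R_t$ has a component of more than $n/2$ nodes, and choose a root in that component. Grow a spanning tree from the root, always attaching a lightest node adjacent to the current tree. Let $\hat w(u)$ be the largest weight on the tree path from the root to $u$.

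We claim that $\hat w(u)>t$ implies $u\in X_1(R_t)$. For $t<t^*$, every node is in $X_1(R_t)$. For $t\ge t^*$, the large component of $G\setminus R_t$ contains the root, and the tree absorbs all of it before taking any node of $R_t$. Its nodes therefore have $\hat w\le t$, which proves the claim. Integrating over $t$ gives
$$\sum_u\hat w(u)\le\int_0^\infty\frac{|R_t|}{\phi_1}\,dt=\frac W{\phi_1}.$$

Now repeatedly take a deepest node whose remaining subtree has more than $n/2^h$ nodes. Put it in $Z$ and remove that subtree as a piece. This happens fewer than $2^h$ times. If any nodes remain, they form a last piece, and we add the root to $Z$.

Join each $u$ to the top node $z$ of its piece along the tree. We have $w(z)\le\hat w(u)$. Every other node of the piece lies on at most $n/2^h$ of these paths. Summing the weights of the paths proves the lemma. □

**Theorem 14.** *Every connected network with $n\ge2$ nodes satisfies*
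$$\frac n{4\phi_1}\le\mathcal{VC}(G)\le72\,n\sum_{i=1}^{T}\min\Big\{\frac1{\phi_i},\frac n{2^i}\Big\}.$$

*Proof.* The lower bound follows from Proposition 3 and Lemma 12. Let $L_i$ be the $i$-th term of the sum, and let $L=\sum_iL_i$. Let $h$ be the least $i$ with $1/\phi_i\ge n/2^i$, or $h=T$ if there is none.

In either case $n/2^h\le2L_h$. Since $1/\phi_1\le n$, we also have $1/\phi_1\le2L_1$. For $i<h$ we have $1/\phi_i=L_i$, and if $h\ge2$ then $1/\phi_h\le L_{h-1}$. Hence $\sum_{i\le h}1/\phi_i\le2L$.

Apply Lemma 8 with the anchors of Lemma 13:
$$\sum_{u,v}d(u,v)\le2n\Big(\frac n{2^h}+\frac1{\phi_1}\Big)W+32\,nW\sum_{i\le h}\frac1{\phi_i}\le(8+64)\,nLW.$$
The theorem follows from (5). □

**Corollary 15.** *Let $g=\operatorname{cohesion}(G)\cdot\mathcal{VC}(G)/n$ be the gap in (1). Then*
$$\frac14\le g\le288\sum_{i=1}^T\min\Big\{\frac{\phi_1}{\phi_i},\frac{n\phi_1}{2^i}\Big\}.$$
*In particular:*

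1. *If $\phi_i\ge a\,i^{1+\delta}\phi_1$ for all $i\le T$, where $a,\delta>0$ are constants, then $g=O(1)$.*
2. *If $n\ge4$, $\psi>0$, and $\phi_i\ge\psi i$ for all $i\le T$, then $\mathcal{VC}(G)=O(n\log\log n/\psi)$.*
3. *In all cases, $g=O(\log(2+n\phi_1))$.*

The third item is in the spirit of known guarantees that depend on the size of the separator [2, 12]. We list it only as a by-product.

**Example** Suppose $G$ has maximum degree $\Delta$, and every set $A$ of at most $n/2$ nodes has at least $a|A|^{1-1/\delta}$ outside neighbors. Here $\Delta$, $a>0$, and $\delta\ge1$ are constants. A separator node touches at most $\Delta$ components, so $1/\phi_i\le1+(\Delta/a)(n/2^i)^{1/\delta}$. Theorem 14 gives $\mathcal{VC}(G)=O(n^{1+1/\delta})$, whereas (1) gives $O(n^{1+1/\delta}\log n)$.

## 6 Tightness

Both constructions use expanders. There is a constant $\epsilon\in(0,1)$ such that for every $N\ge8$, some simple 4-regular graph $H_N$ on $N$ nodes has second adjacency eigenvalue at most $4-8\epsilon$. For large $N$ this follows from Friedman's theorem [13], by which a random 4-regular graph has second eigenvalue at most $2\sqrt3+o(1)$ with high probability. For the finitely many remaining $N$, any connected 4-regular graph will do. By the eigenvalue bound, a set of $x$ nodes of $H_N$ has at least $8\epsilon x(N-x)/N$ boundary edges.

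### 6.1 Arbitrary demands

We construct one network whose edges are simultaneously the bottleneck for many sets of demands, one for each class.

Let $a\ge8$ be a multiple of 4, and let $q=2^a$. The *pipe* $P_a$ has layers $0,\dots,a$, each a copy of $V(H_q)$. Join $(u,j)$ to $(v,j+1)$ whenever $u=v$ or $uv\in E(H_q)$. Then contract each of the two outer layers to a *pole*, keeping parallel edges. The pipe has $5aq\le2^{2a}$ edges.

To *substitute* $P_a$ for an edge of capacity $\gamma$ and length $\ell$, delete the edge and identify the poles with its ends. Give every new edge capacity $\gamma/(5q)$ and length $\ell/a$.

Substitution preserves distances between old nodes. It also preserves the *volume*, that is, the sum over edges of capacity times length. Saturating all edges of the pipe in the forward direction is a flow of value $\gamma$ between the poles. Hence any cut of the new network has at least the capacity of its restriction to the old network.

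**Lemma 16.** *Substitute $P_a$ for every edge of a network of volume 1. On the resulting network there are demands $D$ such that $D(\partial A)\le c(\partial A)$ for every set $A$, and $\sum_{u,v}D(u,v)\operatorname{dist}(u,v)\ge\epsilon a/80$.*

*Proof.* Consider the pipe that replaces an edge of capacity $\gamma$ and length $\ell$. Place demand $\epsilon\gamma/(5q^2)$ on each ordered pair of distinct nodes in a common inner layer.

Suppose $A$ contains $x$ nodes of an inner layer $j$. At least $8\epsilon x(q-x)/q$ edges $uv$ of $H_q$ have $(u,j)\in A$ and $(v,j)\notin A$. For each of them, the path $(u,j),(v,j+1),(v,j)$ crosses the cut. An edge lies on at most four of these paths. So the cut has capacity at least $2\epsilon\gamma x(q-x)/(5q^2)$ between layers $j$ and $j+1$. This equals the demand separated within layer $j$. Summing over layers and pipes proves the first claim.

Now let $a/4\le j\le3a/4$. A path starting in layer $j$ needs at least $a/4$ edges to reach a pole. A path that avoids the poles projects to a walk in $H_q$. A ball of radius $a/4$ in $H_q$ has at most $5^{a/4}\le q/2$ nodes. Thus at least $q^2/2$ ordered pairs in layer $j$ are at distance at least $\ell/4$. The pipe contributes at least
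$$\frac a2\cdot\frac{q^2}2\cdot\frac\ell4\cdot\frac{\epsilon\gamma}{5q^2}=\frac{\epsilon a\gamma\ell}{80}.$$
Summing over the pipes proves the second claim. □

**Theorem 17.** *Let $T\ge1$ and $L_1\ge\dots\ge L_T>0$. Among instances with at most $2^T$ terminals and with $\lambda(2^{-i})\le L_i$ for all $i\le T$, the supremum of $\mathcal{VC}$ is $\Theta(\sum_iL_i)$, with absolute constants. The same holds for $\mathcal{EC}$ and $\lambda_E$.*

*Proof.* The upper bounds are Theorem 9 and Corollary 10. It suffices to prove the lower bound for edge capacities: the vertex case follows by halving the demands and applying Lemma 4 with $\delta=L_T$.

A single unit-capacity edge, with total demand $L_1$ and mass $\frac12$ at each end, obeys the profile. Its congestion is $L_1\ge\frac1{63}\sum_{i<64}L_i$. It remains to achieve $\Omega(\sum_{i\ge64}L_i)$ when $T\ge64$, since we can then take the better of the two instances.

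Let $\sigma=\lfloor\log T\rfloor$. Let $G_5$ be one edge of unit capacity and unit length. For $s=6,\dots,\sigma$, obtain $G_s$ by substituting $P_{2^{s-3}}$ for every edge of $G_{s-1}$. Let $D^{(s)}$ be the demands on $G_s$ given by Lemma 16. Both conclusions of that lemma remain true for $D^{(s)}$ in the final network $G_\sigma$.

The network $G_s$ has at most $\prod_{t=6}^s2^{2^{t-2}}<2^{2^{s-1}}$ edges, and hence at most $2^{2^{s-1}}$ nodes. In particular, $G_\sigma$ has at most $2^T$ nodes. Let $\mu$ be a mixture of the uniform distributions on the sets $V(G_s)$, $6\le s\le\sigma$, giving weight at least $2^{-s}$ to the one with index $s$. Every node of $G_s$ then has mass greater than $2^{-2^s}$.

Put $\theta_s=L_{2^s}-L_{2^{s+1}}$ for $s<\sigma$, and $\theta_\sigma=L_{2^\sigma}$. Use the demands $\sum_{s=6}^\sigma\theta_sD^{(s)}$. If $2^s\le i$, a set of mass at most $2^{-i}$ contains no node of $G_s$, and so it separates none of $D^{(s)}$. Therefore
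$$\lambda_E(2^{-i})\le\sum_{s\ge6:\ 2^s>i}\theta_s\le L_i.$$
On the other hand, the volume is 1, so the congestion is at least the sum of demand times distance:
$$\mathcal{EC}\ge\frac\epsilon{640}\sum_{s=6}^\sigma2^s\theta_s\ge\frac\epsilon{1280}\sum_{s=6}^\sigma2^sL_{2^s}\ge\frac\epsilon{1280}\sum_{i=64}^TL_i.$$
The middle inequality uses $L_{2^s}=\sum_{t\ge s}\theta_t$. □

Taking $L_i=1/i$ shows that the $\log\log k$ factors in Corollary 10 cannot be removed.

### 6.2 Uniform demands

For uniform instances we use Cartesian products, in which distances add across coordinates. We certify the cohesion profile by routing suitable random walks.

**Definition 18 (Mixer).** A *mixer* on a graph $Y$ consists of:

- a partition of the nodes into blocks of equal size, with block-averaging matrix $\Pi$;
- a symmetric stochastic matrix $Q$ with $Q\Pi=\Pi$ and $\|Q-\Pi\|_2\le1-\epsilon$;
- a routing of $Q(y,y')$ units from $y$ to $y'$, for all $y,y'$.

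Its *cost* is the largest total flow that visits a node, endpoints included. The cost is at least 1.

Mixers on several graphs give a mixer on their Cartesian product, whose blocks are the products of blocks. Indeed, each $Q$ is the identity on the range of its $\Pi$ and has norm at most $1-\epsilon$ on the orthogonal complement. Tensor products inherit this property. We route one coordinate at a time. Every node holds one unit at the start of each stage, so the cost is at most 1 plus the sum of the costs of those factors whose matrix is not the identity.

Let $Y$ be connected with $N$ nodes, and let $p$ divide $R$. The *blow-up* $Y[R,p]$ replaces each node of $Y$ by a clique of $R$ nodes, of which $R/p$ are *ports*. For each edge of $Y$, all ports of one clique are joined to all ports of the other. Write $\bar d(Y)$ for the mean distance between two independent uniform nodes of $Y$.

**Lemma 19.** *Let $G=Y[R,p]$ and $n=NR$.*

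1. $\mathcal{VC}(G)\ge np\,\bar d(Y)$.
2. *If $2^i\ge2N$, then $\phi_i\ge\frac12$.*
3. *If $Y$ has a mixer of cost $\kappa$ with at most $2^{i-1}$ blocks, then $\phi_i=\Omega(1/(p\kappa))$.*

*Proof.* For the first claim, give weight 1 to the ports and weight 0 to all other nodes. Then $W=n/p$, and every edge between cliques has length 1. Apply (5).

For the second claim, the components counted in $X_i(S)$ have at most $R/2$ nodes. A clique that meets such a component therefore has at least half of its nodes in $S$. Hence $|X_i(S)|\le2|S|$.

For the third claim, lift the mixer to $G$ by dividing $R\,Q(y,y')$ units equally among the pairs of nodes in the two cliques. Follow the routing in $Y$, choosing a uniform port in each clique visited. A node of $G$ is then visited by at most $p\kappa+2\le3p\kappa$ units.

The lifted matrix $\tilde Q$ is the tensor product of $Q$ with an averaging matrix, and its blocks have at least $2n/2^i$ nodes. If $|A|\le n/2^i$, the block projection of $\mathbf 1_A$ has squared norm at most $|A|/2$. Consequently
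$$\mathbf 1_A^{\mathsf T}\tilde Q\,\mathbf 1_A\le(1-\epsilon/2)|A|.$$
So at least $\epsilon|A|/2$ units start in $A$ and end outside it. When $A$ is a component of $G\setminus S$, all of this flow visits $S$. Summing over the small components gives $\frac\epsilon2|X_i(S)\setminus S|\le3p\kappa|S|$. □

We now define the factors. Let $q\ge16$ and $\ell\ge1$ be powers of 2. The graph $H_{q/2}$ has $q$ edges. Replace each edge by a separate path of $\ell$ nodes, and join the four path ends at each old node into a clique. Call the result $F(q,\ell)$. It has $q\ell$ nodes, and for $\ell=1$ it is the line graph.

**Lemma 20.** *We have $\bar d(F(q,\ell))\ge\ell\log q/16$. The graph has a* global *mixer with one block and cost at most $2\ell$. For every $b$ dividing $\ell$, it has a* local *mixer with $q\ell/b$ blocks and cost at most $b$, which is the identity when $b=1$.*

*Proof.* Let $t=\lfloor\log_7(q/2)\rfloor\ge\log q/8$. The line graph is 6-regular, so at least half of the edges are at line-graph distance more than $t$ from any given edge. Traveling between the corresponding paths requires traversing at least $t$ paths from end to end, which takes at least $t\ell$ steps. Hence $\bar d\ge t\ell/2$.

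For the global mixer, start at a node on the path of an edge $e$. Choose a uniform endpoint of $e$, a uniform edge $e'$ at that endpoint, and a uniform node on the path of $e'$. Route within these two paths. The flow visiting a node starts or ends on that node's own path, so the cost is at most $2\ell$.

This matrix is the tensor product of $M^{\mathsf T}M/8$ with an averaging matrix, where $M$ is the node-edge incidence matrix of $H_{q/2}$. Since $MM^{\mathsf T}$ is the adjacency matrix plus $4I$, all eigenvalues other than the top one lie in $[0,1-\epsilon]$.

For the local mixer, split each path into intervals of $b$ nodes and average within each interval. □

Fix $n=2^T$ and powers of two $L_1\ge\dots\ge L_T\ge1$ with $L_i\le n/2^i$. Write $\Lambda_s=L_{2^s}$. Call a nonempty set $J\subseteq\{5,\dots,\lfloor\log T\rfloor\}$ *admissible* if
$$\Lambda_{s'}\le2^{-(s'-s)/2}\Lambda_s\quad\text{for all }s<s'\text{ in }J,\tag{8}$$
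$$\sum_{s\in J,\ s<t}\log\big(2^{t-s}\Lambda_s/\Lambda_t\big)\le2^{t-3}\quad\text{for all integers }0\le t\le\max J.\tag{9}$$

**Lemma 21.** *If $J$ is admissible, there is a connected $n$-node network with $\phi_i=\Omega(1/L_i)$ for all $i\le T$ and $\mathcal{VC}(G)\ge\frac n{128}\sum_{s\in J}2^s\Lambda_s$.*

*Proof.* Let $s^*=\max J$ and $p=\Lambda_{s^*}$. For $s\in J$ put $q_s=2^{2^{s-3}}$ and $\ell_s=\Lambda_s/p$. Let $Y$ be the Cartesian product of the graphs $F(q_s,\ell_s)$, and let $N$ be its number of nodes. By (9) with $t=s^*$,
$$\log N\le2^{s^*-2}+2^{s^*-3}\le2^{s^*}.$$
Thus $R=n/N$ is a power of 2 with $R\ge n/2^{2^{s^*}}\ge p$. Let $G=Y[R,p]$. Mean distances add in a product, so Lemmas 19 and 20 give the bound on congestion.

If $i>2^{s^*}$, then $\phi_i\ge\frac12$ by Lemma 19. Otherwise let $t=\lceil\log i\rceil\le s^*$, so that $p\le\Lambda_t\le L_i$. Use the global mixer in the coordinates $s\ge t$. In the coordinates $s<t$, use the local mixer with
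$$b_s=\max\{1,\,2^{s-t}\Lambda_t/p\},$$
which divides $\ell_s$. By (8), the product mixer has cost at most
$$1+2\sum_{s\in J,\ s\ge t}\frac{\Lambda_s}p+\sum_{s<t}2^{s-t}\frac{\Lambda_t}p\le\frac{10\Lambda_t}p.$$

If no element of $J$ is below $t$, there is one block. Otherwise, by (9), the logarithm of the number of blocks is
$$\sum_{s\in J,\ s<t}\log(q_s\ell_s/b_s)\le2^{t-3}+2^{t-3}\le i-1.$$
Lemma 19 now gives $\phi_i=\Omega(1/\Lambda_t)=\Omega(1/L_i)$. □

The terms of the sum in Theorem 14 always satisfy the basic hypotheses on $L_1,\dots,L_T$ below.

**Theorem 22.** *Let $n=2^T$ with $T\ge1$, and let $L_1\ge\dots\ge L_T\ge1$ satisfy $L_i\le n/2^i$. For each of the following bounds, some connected $n$-node network satisfies that bound and has $\phi_i=\Omega(1/L_i)$ for all $i\le T$.*

1. $\mathcal{VC}(G)=\Omega\big(n\sum_{i\le T}L_i/\log^*n\big)$.
2. *$\mathcal{VC}(G)=\Omega_K\big(n\sum_{i\le h}L_i\big)$, provided that $1\le h\le T$, $K\ge1$, and the doubling condition $L_i\le KL_{2i}$ holds whenever $2i\le h$.*

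*Proof.* Round each $L_i$ down to a power of 2. This at most doubles $K$. For the first claim take $h=T$. For $0\le s\le\lfloor\log h\rfloor$ let $x_s=2^s\Lambda_s$, so that $\sum_{i\le h}L_i\le\sum_sx_s$.

Call $s$ a *peak* if $x_s\ge2^{-|s-s'|/2}x_{s'}$ for all $s'$. Given any $s$, let $\pi$ maximize $2^{-|s-\pi|/2}x_\pi$. The triangle inequality shows that $\pi$ is a peak, and $x_s\le2^{-|s-\pi|/2}x_\pi$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, the peaks carry at least a sixth of $\sum_sx_s$. Any two peaks $s<s'$ satisfy
$$2^{(s'-s)/2}\le\Lambda_s/\Lambda_{s'}\le2^{3(s'-s)/2}.\tag{10}$$
In particular, every set of peaks satisfies (8).

For any $s_0$, the peaks below $s_0$ contribute at most $2^{s_0}L_1$. To account for them, let $Y$ be a single edge and take $G=Y[n/2,L_1]$. Averaging over $Y$ is a mixer of cost at most 2. By Lemma 19, this network has the required profile and congestion at least $nL_1/2$.

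Under the doubling condition, the left side of (9) is at most $t^2\log(4K)$. So for a large enough constant $s_0=s_0(K)\ge5$, the peaks that are at least $s_0$ form an admissible set, if there are any. The better of Lemma 21 and the two-clique network proves the second claim.

For the first claim, let $u_0=s_0=32$ and $u_{j+1}=2^{u_j/4}$. Let $J$ be the set of peaks in one window $[u_j,u_{j+1})$, and suppose it is nonempty. If the sum in (9) is nonempty, then $u_j<t\le\max J$. By (10) and $\Lambda_t\ge\Lambda_{\max J}$, each term is at most $\frac52u_{j+1}$. The sum is therefore at most
$$\tfrac52u_{j+1}^2=\tfrac52\,2^{u_j/2}\le2^{t-3},$$
so $J$ is admissible. Only $O(\log^*n)$ windows contain peaks. Take the best of their networks and the two-clique network. □

**Corollary 23.** *For every $n=2^T\ge4$, there is a connected $n$-node network and a number $\psi=\Theta(1/\log n)$ such that $\phi_i\ge\psi i$ for all $i\le T$, and $\mathcal{VC}(G)=\Omega(n\log\log n/\psi)$.*

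*Proof.* Use the second part of Theorem 22 with $L_i=T/i$, $K=2$, and $h=T$. The size condition holds because $T/i\le1+T-i\le2^{T-i}$. □

## 7 Conclusions

We replaced the logarithm in the theorem of Bar-Yossef et al. by a sum with one term for each scale of cluster size. The resulting bound holds in undirected networks with arbitrary demands and with either vertex or edge capacities. In that generality it is the best possible function of the profile, up to an absolute constant. When the profile is flat, as in a bounded-degree expander, it necessarily agrees with the classical bound.

For uniform instances, our upper and lower bounds match on doubling profiles but may differ by $O(\log^*n)$ on others. We have not determined whether this difference reflects a real advantage of uniform demands.
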